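# Zeroth-Order Min-Max Optimisation of Gaussian-Smoothed Functions: The Query Cost of the Weak Minty Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks how many exact evaluations of an $L$-Lipschitz, unconstrained min-max objective in $d$ variables are needed to find an $\epsilon$-stationary point of its Gaussian smoothing with parameter $\mu$. The smoothed problem is assumed to satisfy the weak Minty variational inequality with parameter $\rho$, at a point within distance $D$ of the origin. In this setting, Farzin et al. (2025) obtain $\mathcal O(\epsilon^{-4})$ evaluations when $\rho$ is below a threshold. We show that the query complexity has no such threshold and is governed by $\theta=\rho L/\mu$. For every $\rho\ge0$, a randomised algorithm succeeds with
$$\tilde{\mathcal O}\Big(d\,\big(1+D^2/\mu^2\big)\big(L^2/\epsilon^2+e^{2\theta^2}\big)\Big)$$
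evaluations. Its running time is not claimed to be polynomial. Conversely, suppose that $\epsilon/L$ is below an absolute constant, $D\ge\max\{\mu,\rho L\}$, and each player has at least $\max\{\theta^2,2\log_2(L/\epsilon)\}$ variables. Then every randomised algorithm needs $\tilde\Omega(L^2/\epsilon^2)+\Omega(e^{c\theta^2})$ evaluations, for an absolute constant $c>0$. Thus the optimal exponent of $1/\epsilon$ is two, and the cost of the weak Minty parameter is $e^{\Theta(\theta^2)}$. The optimal polynomial dependence on $d$ and $D/\mu$ is left open.

## 1 Introduction

Stationary points of NonConvex-NonConcave (NC-NC) min-max problems can take exponentially many queries to find (Bernasconi et al., 2026), so positive results rest on structural assumptions. A common one is the weak Minty Variational Inequality (MVI) of Diakonikolas et al. (2021). Its parameter $\rho$ measures how strongly gradient descent ascent may be repelled from the solution. Standard guarantees require $\rho$ to be below a constant divided by the Lipschitz constant of the gradient.

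Farzin et al. (2025) brought this assumption to Zeroth-Order (ZO) optimisation. For a non-differentiable objective $f$, they impose the weak MVI on its Gaussian smoothing $f_\mu$ and analyse a ZO extragradient method. Their guarantee has the two usual limitations of stochastic extragradient methods: a threshold on $\rho$ and a cost of order $\epsilon^{-4}$.

In this paper, we determine how far these two limitations can be relaxed. An evaluation of $f$ carries information about $f_\mu$ on a whole ball, and using this information changes both answers.

### 1.1 Contributions

We consider
$$\min_{x\in\mathbb R^n}\ \max_{y\in\mathbb R^m}\ f(x,y),\tag{1}$$
where $f$ is $L$-Lipschitz and $d=n+m$. We assume that $f_\mu$ has a weak MVI solution of norm at most $D$, and we seek a point at which $|\nabla f_\mu|\le\epsilon$. Put $\theta=\rho L/\mu$.

With the smoothness constant $\sqrt d\,L/\mu$ used by Farzin et al. (2025, Lemma 3), their Assumption 4 reads $\theta<1/(4\sqrt d)$. Away from this threshold, their Theorem 6 and their variance bound give $\mathcal O(d^3D^2L^4\mu^{-2}\epsilon^{-4})$ evaluations. We prove the following.

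1. For every $\theta\ge0$, it suffices to make $\tilde{\mathcal O}\big(d(1+D^2/\mu^2)(L^2/\epsilon^2+e^{2\theta^2})\big)$ evaluations (Theorem 1).
2. At a small constant value of $\epsilon/L$, every randomised algorithm needs $\exp\big(\Omega(\min\{\theta^2,D^2/\mu^2,n,m\})\big)$ queries, once this minimum exceeds an absolute constant. This holds even when gradients of $f$ are supplied (Theorem 2).
3. Even for $\rho=0$, $D=\mu$ and $n=\lceil2\log_2(L/\epsilon)\rceil$, it takes $\tilde\Omega(L^2/\epsilon^2)$ evaluations when $\epsilon/L$ is small (Theorem 3).

All results concern the number of queries. Our algorithm solves a Brouwer fixed-point problem for a known map at each iteration, and we do not bound the time that this takes.

### 1.2 Related work

**Variational inequalities:** Let $L_1$ be the Lipschitz constant of the operator. The admissible range of $\rho$ was enlarged by Pethick et al. (2022) and by Alacaoglu et al. (2024). In our normalisation, the latter reach $\rho<2/L_1$, with $\tilde{\mathcal O}(\epsilon^{-4})$ stochastic oracle calls. For the Gaussian smoothing of a general Lipschitz function, this covers $\theta<2$. The outer step of our algorithm follows the projection-proximal idea of Solodov and Svaiter (1999). Cuts with a positive margin also underlie the ellipsoid methods of Anagnostides et al. (2025) and Soleymani et al. (2026) under the Minty condition.

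**ZO optimisation and sample reuse:** Gaussian ZO oracles are analysed by Nesterov and Spokoiny (2017), and we use the variance argument of Shamir (2017) for central differences. Reweighting one sample to estimate many expectations is classical (Rubinstein and Shapiro, 1993), as is the median-of-means estimator (see Lugosi and Mendelson, 2019). Daskalakis et al. (2023) find smooth Nash equilibria with few queries by solving a sampled game, which is close in spirit to our local step. Recent lower bounds for minimisation include those of Zhang et al. (2026) for convex ZO problems and of Kornowski (2026) for Goldstein stationarity. They do not involve a weak MVI parameter.

**Lower bounds for min-max optimisation:** The closest lower bound is that of Bernasconi et al. (2026), which builds on Bernasconi and Castiglioni (2026). It gives $2^{d^{\Omega(1)}}$ queries on a product of cubes, at inverse-polynomial accuracy and without a weak MVI promise. To match $e^{2\theta^2}$, we need $e^{\Omega(d)}$ queries at constant Euclidean accuracy, together with such a promise.

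We borrow the main gadget of these two papers. It pairs a hard vector field, evaluated at the midpoint of two players, with their difference, and adds a regulariser of variable sign. We sweep the coefficient of that regulariser periodically along a hidden curve, so that eight copies of the gadget suffice. The curve, with forward flow in its core and backward flow around it, comes from Hirsch et al. (1989) and the Euclidean version of Rubinstein (2016). Random directions are hidden as in Carmon et al. (2020).

**Outline:** Section 2 states the problem and the algorithm, Section 3 gives the results, and Section 4 concludes. The proofs are in Appendices A and B, and the hard objectives are built in Appendix C.

**Notation:** The Euclidean norm is $|\cdot|$, and $\mathbb B_r(z)$ is the closed ball of radius $r$ about $z$. We write $z=(x,y)$ and $J=\operatorname{diag}(\mathbf I_n,-\mathbf I_m)$. The vectors $u,u'$ are independent standard Gaussians. The symbols $c,C$ denote positive absolute constants that may change from line to line. A tilde on $\mathcal O$ or $\Omega$ hides logarithms of $L/\epsilon$ and $D/\mu$.

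## 2 Preliminaries, Problem of Interest, and Algorithm

### 2.1 Preliminaries and Problem of Interest

For $\mu>0$, let
$$f_\mu(z)=E[f(z+\mu u)],\qquad F_\mu(z)=J\nabla f_\mu(z).$$
The following is Assumption 4 of Farzin et al. (2025) with identity covariance, except that $\rho$ is unrestricted.

**Assumption 1.** The function $f$ is $L$-Lipschitz, and there is a point $z^*$ with $|z^*|\le D$ such that
$$\langle F_\mu(z),z-z^*\rangle+\frac\rho2|F_\mu(z)|^2\ge0\qquad\text{for all }z\in\mathbb R^d.\tag{2}$$

**Problem 1.** Given $L,\mu,\rho,D,\epsilon$ and exact evaluations of a function satisfying Assumption 1, find $z$ with $|F_\mu(z)|\le\epsilon$.

Let $\mathsf Q$ be the least $N$ for which some randomised algorithm makes at most $N$ evaluations and solves every instance of Problem 1 with probability at least $2/3$. Queries may be adaptive and may lie anywhere in $\mathbb R^d$.

Replacing $f(z)$ by $f(\mu z)/(\mu L)$ changes the parameters as follows:
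$$(L,\mu,\rho,D,\epsilon)\ \longmapsto\ (1,\ 1,\ \theta,\ D/\mu,\ \epsilon/L).\tag{3}$$
The next lemma collects known facts (Duchi et al., 2012; Shamir, 2017) in these units.

**Lemma 1.** *Let $L=\mu=1$. Then $|F_1|\le1$ and $F_1$ is $1$-Lipschitz. The random oracle*
$$G(z)=\tfrac12\big(f(z+u)-f(z-u)\big)Ju\tag{4}$$
*satisfies $E[G(z)]=F_1(z)$ and $E|G(z)|^2\le8d$.*

### 2.2 Local Models and the Algorithm

A single batch of evaluations determines $F_1$ approximately on a whole ball.

**Lemma 2.** *Let $L=\mu=1$, $z\in\mathbb R^d$, $r\ge1$, $\eta\in(0,1]$ and $\nu\in(0,1/2]$. With at most*
$$Cr^4e^{r^2}\eta^{-2}\big(d\log(2r/\eta)+\log(1/\nu)\big)$$
*evaluations, one can construct a continuous map $\widehat F:\mathbb B_r(0)\to\mathbb B_1(0)$ such that, with probability at least $1-\nu$,*
$$|\widehat F(h)-F_1(z+h)|\le\eta\qquad\text{for all }|h|\le r.$$

Lemmas 1 and 2 are proved in Appendix A. We call $\widehat F$ an *$(r,\eta)$-model at $z$*. The algorithm uses a fine model on a small ball and a coarse model on a large ball. This makes the costs of $\epsilon$ and $\theta$ additive.

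> **Algorithm 1: Model-based ZO extragradient** (in the units $L=\mu=1$)
>
> Set $z_0=0$, $\alpha=\min\{\epsilon/2,\,1/(1+\theta)\}$, $K=\lceil30(1+D^2)\rceil$ and $\nu=1/(12K)$. For $i=0,\dots,K-1$:
>
> 1. At $z_i$, build a $(3,\alpha/5)$-model $\widehat F_{\rm in}$ and a $\big(1+\theta,\frac1{5(1+\theta)}\big)$-model $\widehat F_{\rm out}$, each with failure probability $\nu$.
> 2. On $\mathbb B_{1+\theta}(0)$, let $\widehat F(h)$ be their convex combination with weight $\min\{1,(3-|h|)_+\}$ on $\widehat F_{\rm in}(h)$.
> 3. Take the lexicographically least solution of
> $$h=-\Big(\theta+\frac1{\max\{|\widehat F(h)|,\alpha\}}\Big)\widehat F(h),\tag{5}$$
> and set $g=\widehat F(h)$.
> 4. If $|g|\le\alpha$, return $z_i+h$.
> 5. Let $\bar G$ be the mean of $\lceil8d/\alpha^2\rceil$ fresh copies of $G(z_i+h)$, and set $z_{i+1}=z_i-\bar G/(4|g|)$.
>
> If no point has been returned, return $z_K$.

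The right-hand side of (5) maps $\mathbb B_{1+\theta}(0)$ continuously into itself. A solution therefore exists by Brouwer's theorem, and finding it requires no evaluations of $f$.

## 3 Main Results

Section 3.1 gives the upper bound. Sections 3.2 and 3.3 show that its dependence on $\theta$ and on $\epsilon$ is of the right order.

### 3.1 An Upper Bound for Every Weak MVI Parameter

**Theorem 1.** *For all $\rho\ge0$ and $0<\epsilon\le L$, Algorithm 1, applied after the rescaling (3), solves Problem 1 with probability at least $2/3$. It uses at most*
$$C\,d\Big(1+\frac{D^2}{\mu^2}\Big)\Big(\frac{L^2}{\epsilon^2}+e^{2\theta^2}\Big)\log\Big(2+\frac L\epsilon+\frac D\mu\Big)\tag{6}$$
*evaluations.*

The proof is in Appendix B. Equation (5) places the trial point far enough from $z_i$ to absorb the slack in (2), whatever the size of $\rho$.

As in Lei et al. (2024) and Farzin et al. (2025), the guarantee transfers to $f$ itself. Let $\partial_\delta f(z)$ be the convex hull of the Clarke subgradients of $f$ on $\mathbb B_\delta(z)$. The point $z$ is *$(\delta,\epsilon)$-Goldstein stationary* if this set contains a vector of norm at most $\epsilon$.

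**Corollary 1.** *Let Assumption 1 hold, let $0<\epsilon\le L$, and suppose that $\mu\le\delta/\big(\sqrt d+\sqrt{2\log(4L/\epsilon)}\big)$. Then a $(\delta,\epsilon)$-Goldstein stationary point of $f$ can be found with probability at least $2/3$ within the bound (6).*

### 3.2 A Lower Bound in the Weak MVI Parameter

The factor $e^{2\theta^2}$ arises from the variance of a likelihood ratio, so it might appear to be an artefact of the method. We show that only the constant in its exponent can be improved. The main step is a family of smooth objectives whose only stationary point is hidden, and whose regularity does not deteriorate with the dimension.

**Lemma 3.** *There are absolute constants $L_0\ge1\ge c_0>0$ with the following property. For every sufficiently large integer $k$, there is a family of functions $f(x,y)$ in at most $46k$ variables per player. Each member has a point $z^\circ$ with $|z^\circ|\le L_0$ such that, with $F=J\nabla f$:*

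1. *$f$ and $F$ are $L_0$-Lipschitz;*
2. *$F(z)=z-z^\circ$ on $\mathbb B_1(z^\circ)$, and $|F(z)|\ge c_0\min\{1,|z-z^\circ|\}$ everywhere;*
3. *$\langle F(z),z\rangle\ge|z|$ whenever $|z|\ge L_0$.*

*Moreover, for every randomised algorithm making at most $e^{c_0k}$ queries to $(f,\nabla f)$, there is a member on which its output lies in $\mathbb B_1(z^\circ)$ with probability at most $1/3$.*

Appendix C contains the construction. Smoothing these functions at scale $k^{-1/2}$ produces an exact weak MVI solution.

**Lemma 4.** *There are absolute constants $c_1>0$ and $\rho_0\ge2$ such that the following holds for every $f$ in Lemma 3 and every $0<\mu\le c_1/\sqrt k$. The operator $F_\mu$ has exactly one zero $z^*$. This zero lies in $\mathbb B_{1/2}(z^\circ)$ and satisfies (2) with $\rho=\rho_0$. Outside $\mathbb B_{1/2}(z^\circ)$, we have $|F_\mu|\ge c_0/4$.*

Lemma 4 is proved in Appendix A. For $\mu=c_1/\sqrt k$, these instances have $\theta^2$ of order $k$, which leads to the main lower bound.

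**Theorem 2.** *There is an absolute constant $c>0$ such that, if $\epsilon\le cL$ and*
$$\Xi:=\min\{\theta^2,\ D^2/\mu^2,\ n,\ m\}\ge1/c,$$
*then $\mathsf Q\ge e^{c\,\Xi}$. The bound holds even if $f$ is promised to be continuously differentiable and each query also returns $\nabla f$. Under Assumption 1, it also holds for finding a $(\delta,\epsilon)$-Goldstein stationary point of $f$, provided that $\delta\le c\min\{\rho L,D\}$.*

The proof is in Appendix B.

### 3.3 A Lower Bound in the Accuracy

The exponent of $1/\epsilon$ in (6) cannot be lowered, even at the price of an arbitrary polynomial in $d$ and $D/\mu$.

**Theorem 3.** *There is an absolute constant $c>0$ such that, if $\epsilon\le cL$, $\rho\ge0$, $D\ge\mu$ and $n\ge2\log_2(L/\epsilon)$, then*
$$\mathsf Q\ge\frac{c\,(L/\epsilon)^2}{\log^5(L/\epsilon)}.$$

The proof, in Appendix B, adapts the random-sign argument of Bakhvalov (1959) for integration. Together, the three theorems give the following.

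**Corollary 2.** *Let $\epsilon\le cL$ and $D\ge\max\{\mu,\rho L\}$.*

*(a) If $\min\{n,m\}\ge\max\{\theta^2,2\log_2(L/\epsilon)\}$, then*
$$c\Big(\frac{(L/\epsilon)^2}{\log^5(L/\epsilon)}+e^{c\theta^2}\Big)\le\mathsf Q\le C\,\frac{dD^2}{\mu^2}\Big(\frac{L^2}{\epsilon^2}+e^{2\theta^2}\Big)\log\Big(\frac L\epsilon+\frac D\mu\Big).$$

*(b) Let $n=m\to\infty$, with $L/\epsilon$ and $D/\mu$ bounded by polynomials in $d$. Then $\mathsf Q$ is bounded by a polynomial in $d$ if and only if $\rho=\mathcal O\big(\frac\mu L\sqrt{\log d}\big)$.*

**Remark 1.** The parameter $\theta$ compares $\rho$ with the worst-case smoothness $L/\mu$. If a particular $F_\mu$ is known to have a much smaller Lipschitz constant $L_1$, extragradient methods remain efficient for small $\rho L_1$, even when $\theta$ is large. This is consistent with Theorem 2. For the instances in its proof, the product of the weak MVI parameter and $L_1$ is bounded by an absolute constant, but that constant is large.

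## 4 Conclusion and Future Research Directions

For unconstrained Lipschitz min-max problems whose Gaussian smoothing satisfies the weak MVI, the $\epsilon^{-4}$ evaluation count can be reduced to $\epsilon^{-2}$, up to logarithms, and no further. The threshold on $\rho$ is replaced by a cost of $e^{\Theta(\rho^2L^2/\mu^2)}$ when the dimensions and $D$ are large enough. Three questions remain: the constant in this exponent, the necessity of the factor $dD^2/\mu^2$, and whether the bound (6) can be attained with a comparable running time.

## References

- A. Alacaoglu, D. Kim, and S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity. *ICML*, 2024.
- I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.
- N. S. Bakhvalov. On the approximate calculation of multiple integrals, 1959. English translation in *J. Complexity*, 2015.
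- M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.
- M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
- Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- C. Daskalakis, N. Golowich, N. Haghtalab, and A. Shetty. Smooth Nash equilibria: Algorithms and complexity. arXiv:2309.12226, 2023.
- J. Diakonikolas, C. Daskalakis, and M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. *AISTATS*, 2021.
- J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.
- P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 1945.
- A. A. Farzin, Y.-M. Pun, P. Braun, A. Lesage-Landry, Y. Diouane, and I. Shames. Min-max optimisation for nonconvex-nonconcave functions using a random zeroth-order extragradient algorithm. arXiv:2504.07388, 2025.
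- M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
- M. Lei, T. K. Pong, S. Sun, and M.-C. Yue. Subdifferentially polynomially bounded functions and Gaussian smoothing-based zeroth-order optimization. Preprint, 2024.
- G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.*, 2019.
- Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, and V. Cevher. Escaping limit cycles: Global convergence for constrained nonconvex-nonconcave minimax problems. *ICLR*, 2022.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.
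- R. Y. Rubinstein and A. Shapiro. *Discrete Event Systems: Sensitivity Analysis and Stochastic Optimization by the Score Function Method*. Wiley, 1993.
- O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.
- A. Soleymani, G. Farina, and P. Jaillet. Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691, 2026.
- M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. *J. Convex Anal.*, 1999.
- H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

## Appendix A: Proofs of the Smoothing Lemmas

We use Gaussian concentration: if $\phi$ is $1$-Lipschitz, then $\Pr(\phi(u)-E\phi(u)\ge t)\le e^{-t^2/2}$ for $t\ge0$. Integrating both tails gives $E|\phi(u)-E\phi(u)|^4\le16$.

**Proof of Lemma 1.** We have $\nabla f_1(z)=E[\nabla f(z+u)]=E[f(z+u)u]$. This gives $|F_1|\le1$ and $E[G]=F_1$. For unit vectors $v,v'$,
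$$\langle v,\nabla^2f_1(z)v'\rangle=E\big[\langle v,\nabla f(z+u)\rangle\langle v',u\rangle\big]\le1.$$
The scalar factor in (4) is odd and $1$-Lipschitz in $u$. By the Cauchy–Schwarz inequality, $E|G|^2\le4\sqrt{d(d+2)}\le8d$. ∎

**Proof of Lemma 2.** Let $w_h(u)=\exp(\langle h,u\rangle-|h|^2/2)$, the density of $\mathcal N(h,\mathbf I)$ relative to $\mathcal N(0,\mathbf I)$. Two evaluations determine
$$Y(h)=\big(f(z+u)-f(z+u')\big)\,w_h(u)\,J(u-h)$$
for all $h$ at once, and a change of measure gives $E[Y(h)]=F_1(z+h)$. Since $w_h^2=e^{|h|^2}w_{2h}$, for $|h|\le r$ and $|v|=1$ we have
$$E\langle Y(h),v\rangle^2=e^{|h|^2}E\Big[\big(f(z+2h+u)-f(z+u')\big)^2\langle u+h,Jv\rangle^2\Big]\le e^{r^2}(2r+4)^2(r+2)^2=:\sigma^2.$$
The last step uses the Cauchy–Schwarz inequality and the fourth-moment bound above.

Take an $\eta/8$-net $\mathcal H$ of $\mathbb B_r(0)$ and a $1/2$-net $\mathcal V$ of the unit sphere, with $|\mathcal H|\le(1+16r/\eta)^d$ and $|\mathcal V|\le5^d$. Draw $\lceil8\log(|\mathcal H||\mathcal V|/\nu)\rceil$ groups of $\lceil256\sigma^2/\eta^2\rceil$ pairs $(u,u')$. This is within the stated budget.

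Let $M(h,v)$ be a median of the group means of $\langle Y(h),v\rangle$. By Chebyshev's inequality, each group mean has error at most $\eta/8$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $1-\nu$,
$$|M(h,v)-\langle F_1(z+h),v\rangle|\le\eta/8\qquad\text{for all }(h,v)\in\mathcal H\times\mathcal V.$$

For $h\in\mathcal H$, let $g_h$ minimise $\max_{v\in\mathcal V}|\langle g,v\rangle-M(h,v)|$ over $g\in\mathbb B_1(0)$. On the event above, $|\langle g_h-F_1(z+h),v\rangle|\le\eta/4$ for all $v\in\mathcal V$. Hence $|g_h-F_1(z+h)|\le\eta/2$.

Define $\widehat F(h)$ as the average of the vectors $g_{h'}$ with weights proportional to $(\eta/4-|h-h'|)_+$. This map is continuous and takes values in $\mathbb B_1(0)$. By Lemma 1, its error on the same event is at most $3\eta/4$. ∎

**Proof of Lemma 4.** The dimension is at most $92k$, so $E|\mu u|^2\le92c_1^2$. Since $F_\mu(z)=E[F(z+\mu u)]$, a small $c_1$ ensures that $|F_\mu-F|\le c_0/4$ everywhere. Write $\mathbb B=\mathbb B_{1/2}(z^\circ)$. Property 2 then gives $|F_\mu|\ge c_0/4$ outside $\mathbb B$.

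For $z\in\mathbb B$, the Jacobian of $F$ at $z+\mu u$ is $\mathbf I$ whenever $|\mu u|<1/2$. Hence, for small $c_1$,
$$\|\nabla F_\mu(z)-\mathbf I\|\le(L_0+1)\Pr(|\mu u|\ge\tfrac12)\le\tfrac12.$$
The map $z\mapsto z-F_\mu(z)=z^\circ-(F_\mu-F)(z)$ is therefore a contraction of $\mathbb B$ into itself. Its fixed point $z^*$ is the only zero of $F_\mu$, and $\langle F_\mu(z),z-z^*\rangle\ge|z-z^*|^2/2$ on $\mathbb B$.

For $|z|\ge L_0$, property 3 gives $\langle F_\mu(z),z\rangle\ge0$. Since $|F_\mu|\le L_0$ and $|z^*|\le L_0+1$, it follows that $\langle F_\mu(z),z-z^*\rangle\ge-L_0(2L_0+1)$ for all $z$. Thus (2) also holds outside $\mathbb B$, with $\rho_0=32L_0(2L_0+1)/c_0^2$. ∎

## Appendix B: Proofs of Theorems and Corollaries

**Proof of Theorem 1.** We work in the units (3). Consider an iteration in which both models are accurate, and put $F=F_1(z_i+h)$. The error $|g-F|$ is at most $1/(5(1+\theta))$, and it is at most $\alpha/5$ if $|h|\le2$.

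If $|g|\le\alpha$, then (5) gives $|h|\le\theta\alpha+1\le2$. Hence $|F|\le6\alpha/5\le\epsilon$, and the returned point is correct.

If $|g|>\alpha$, then $h=-(1+\theta|g|)g/|g|$. Either $|h|\le2$ or $\theta|g|>1$, and in both cases $|g-F|\le|g|/5$. Applying (2) at $z_i+h$ gives
$$\langle F,z_i-z^*\rangle\ge-\langle F,h\rangle-\frac\theta2|F|^2\ge\frac45(1+\theta|g|)|g|-\frac{18}{25}\theta|g|^2\ge\frac45|g|.$$
Conditionally on everything before step 5, Lemma 1 gives $E[\bar G]=F$ and $E|\bar G|^2\le|F|^2+\alpha^2\le\frac{61}{25}|g|^2$. Therefore
$$E|z_{i+1}-z^*|^2\le|z_i-z^*|^2-\frac25+\frac{61}{400}\le|z_i-z^*|^2-\frac15.$$

Let $A_i$ be the event that iterations $0,\dots,i-1$ have accurate models and do not return. The event $A_{i+1}\subset A_i$ is determined before step 5 of iteration $i$, so
$$E\big[1_{A_{i+1}}|z_{i+1}-z^*|^2\big]\le E\big[1_{A_i}|z_i-z^*|^2\big]-\tfrac15\Pr(A_{i+1}).$$
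Summation yields $\Pr(A_K)\le5D^2/K\le1/6$. Some model is inaccurate with probability at most $2K\nu=1/6$. The algorithm thus succeeds with probability at least $2/3$.

By Lemma 2, one iteration costs at most
$$C\alpha^{-2}\big(d\log(2/\alpha)+\log K\big)+C(1+\theta)^6e^{(1+\theta)^2}\big(d\log(2+\theta)+\log K\big)$$
evaluations. We have $1/\alpha=\max\{2/\epsilon,1+\theta\}$ and $(1+\theta)^7e^{(1+\theta)^2}\le Ce^{2\theta^2}$. Multiplying by $K$ gives (6). ∎

**Proof of Corollary 1.** Gaussian concentration gives $\Pr(|\mu u|>\delta)\le\epsilon/(4L)$. The mean of $\nabla f(z+\mu u)$ conditioned on $|\mu u|\le\delta$ belongs to the compact convex set $\partial_\delta f(z)$. It is within $2L\cdot\epsilon/(4L)=\epsilon/2$ of $\nabla f_\mu(z)$. Apply Theorem 1 with accuracy $\epsilon/2$. ∎

**Proof of Theorem 2.** Put $\ell=\min\{\rho L,D\}/(\rho_0L_0)$ and $\mu_0=\mu/\ell$, so that $\mu_0\le\rho_0L_0/\sqrt\Xi$. Choose $k=\lfloor c_2\Xi\rfloor$, with an absolute $c_2$ so small that $46k\le\min\{n,m\}$ and $\mu_0\le c_1/\sqrt k$. For small $c$, the condition $\Xi\ge1/c$ makes $k$ large enough for Lemma 3. For $f$ in that lemma, define
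$$\tilde f(z)=\frac{L\ell}{L_0}f(z/\ell),\qquad\text{so that}\qquad\tilde F_\mu(z)=\frac L{L_0}F_{\mu_0}(z/\ell).$$

The function $\tilde f$ is $L$-Lipschitz. By Lemma 4, it satisfies (2) at $\ell z^*$ with parameter $\ell\rho_0L_0/L\le\rho$, and $|\ell z^*|\le\ell(L_0+1)\le D$. We add variables on which $\tilde f$ does not depend to reach the dimensions $n$ and $m$. This preserves Assumption 1 and gives the algorithm no information.

If $\epsilon<c_0L/(4L_0)$, every solution $z$ of Problem 1 has $z/\ell\in\mathbb B_1(z^\circ)$, by Lemma 4. The last assertion of Lemma 3 now gives $\mathsf Q>e^{c_0k}\ge e^{c\,\Xi}$, also when gradients are returned.

Finally, $\nabla\tilde f$ is $(L/\ell)$-Lipschitz. A $(\delta,\epsilon)$-Goldstein stationary point $z$ therefore satisfies $|F(z/\ell)|\le L_0(\epsilon/L+\delta/\ell)$. For small $c$, this is less than $c_0$, so again $z/\ell\in\mathbb B_1(z^\circ)$. ∎

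**Proof of Theorem 3.** Rescale so that $\mu=1$ and $L=2$. Let $k$ be the largest integer with
$$\epsilon\,k^{5/2}2^{k/2}\le1/3000.$$
For small $\epsilon$, the integer $k$ is large, $k\le n$, and $2^k\ge c\epsilon^{-2}/\log^5(2/\epsilon)$. Put $\lambda=1/(64\sqrt k)$ and $a=1/(256k)$, so that $\epsilon\le a$. For independent uniform signs $\sigma_v$, indexed by $v\in\{\pm1\}^k$, define
$$f(x)=|x|+a\,\sigma_{\operatorname{sgn}x}\min_i|x_i|,\qquad x\in\mathbb R^k.$$
The second term is zero if a coordinate vanishes, and all other variables are ignored. The function $f$ is $2$-Lipschitz. Its smoothed gradient is
$$F_1(x)=R(x)+a\sum_v\sigma_vg_v(x),$$
where $R(x)=\nabla E|x+u|$ and $g_v$ is the smoothed gradient of $1_{\{\operatorname{sgn}x=v\}}\min_i|x_i|$. By Lemma 1, $\sum_v\sigma_vg_v$ is bounded by $1$ and is $1$-Lipschitz.

*The MVI holds.* With $\xi=x+u$ and a unit vector $e$,
$$\langle e,\nabla R(x)e\rangle=E\big[(|\xi|^2-\langle\xi,e\rangle^2)/|\xi|^3\big].$$
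For $|x|\le1$ and large $k$, with probability at least $1/2$ the numerator is at least $k/4$ and $|\xi|^2\le4k$. Thus $\nabla R\succeq\lambda\mathbf I$ on the unit ball. As the gradient of a radial convex function, $R(x)$ is a nonnegative multiple of $x$, and $|R(x)|\ge\lambda\min\{|x|,1\}$. Consequently,
$$|F_1(x)|\le a\quad\Longrightarrow\quad|x|\le\frac1{2\sqrt k}.\tag{7}$$

The coercive function $f_1$ has a minimiser $x^*$, and $|x^*|\le1/2$ by (7). Since $a\le\lambda/4$, the operator $F_1$ is monotone on the unit ball. For $|x|\ge1$,
$$\langle F_1(x),x-x^*\rangle\ge\lambda(|x|-\tfrac12)-a(|x|+\tfrac12)\ge0.$$
So Assumption 1 holds with $\rho=0$ and $D=1$.

*Many signs must be read.* Each evaluation depends on at most one sign. Suppose that at most $2^{k-1}$ evaluations are made. Condition on the random seed and on the signs of the queried orthants. The output $x$ is then fixed, and at least $2^{k-1}$ signs remain independent and uniform. By (7), we may assume that $\sum_i|x_i|\le1/2$.

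Inside the orthant $v$, the derivative of $\min_i|x_i|$ in the direction $v$ is $1$. Hence
$$\langle g_v(x),v\rangle=\Pr(\operatorname{sgn}(x+u)=v)\ge\prod_i\frac{1-|x_i|}2\ge2^{-k-1}.$$
It follows that, in some coordinate of $F_1(x)$, at least $2^{k-1}/k$ unread signs have coefficients of modulus at least $b=a2^{-k-1}/k$.

The inequality of Erdős (1945) states that a sum of $j$ independent uniform signs, with coefficients of modulus at least $b$, lies in a given open interval of length $2b$ with probability at most $\binom j{\lfloor j/2\rfloor}2^{-j}\le j^{-1/2}$. The probability of success is therefore at most
$$(1+\epsilon/b)\sqrt{k2^{1-k}}=\sqrt{2k}\,2^{-k/2}+512\sqrt2\,\epsilon k^{5/2}2^{k/2}<2/3.$$
Thus $\mathsf Q>2^{k-1}$. ∎

**Proof of Corollary 2.** In (a) we have $\Xi=\theta^2$, and we combine Theorems 1–3. If $\theta$ is too small for Theorem 2, the exponential term is bounded and Theorem 3 suffices. In (b), sufficiency follows from (6). Conversely, a polynomial bound on $\mathsf Q$ and Theorem 2 give $\min\{\theta^2,d/2\}=\mathcal O(\log d)$, so $\theta^2=\mathcal O(\log d)$. ∎

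## Appendix C: A Family of Objectives with a Hidden Saddle Point

This appendix proves Lemma 3, and its notation is local. We first build a potential whose gradient is small only near a long hidden curve. We then use eight min-max gadgets to exert a force along that curve. A final modification removes all stationary points but one.

A map is *tame* if it is smooth and its derivatives of each order, including order zero, are bounded in operator norm by constants depending only on the order. In particular, these bounds do not depend on $k$ or on the length $M$ of the curve. All cutoff functions are smooth, take values in $[0,1]$, and have transitions of fixed shape.

### C.1 The Curve

Let $M\ge20$ be an integer. Let $e_0,\dots,e_{M+1}$ be unit vectors in $(\mathbb R^k)^4$, with $e_j$ in block $j\bmod4$. Call them *admissible* if $|\langle e_i,e_j\rangle|\le1/16$ for $i\ne j$. We assume admissibility until Section C.5.

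Let $b(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and let $b(t)=0$ otherwise. Put
$$\beta(t)=\frac{b(t)}{\big(\sum_{j\in\mathbb Z}b(t-j)^2\big)^{1/2}},\qquad\omega(s)=\sum_j\beta(s-j)e_j\quad(1\le s\le M).$$
The nonzero terms involve at most four consecutive vectors. These are orthonormal, so $|\omega(s)|=1$.

Fix smooth nondecreasing functions $\gamma_1,\gamma_2$ as follows. We have $\gamma_1(s)=s$ for $s\le3$, and $\gamma_1$ equals a constant at most $4$ for $s\ge4$. We have $\gamma_2=0$ for $s\le1$ and $\gamma_2=1$ for $s\ge2$. Define
$$\gamma(s)=\big(\gamma_1(s),\gamma_2(s)\omega(s)\big)\in\mathbb R^{4k+1},\qquad-4\le s\le M.$$
This curve is tame and $|\gamma|<5$. It equals $(s,0)$ for $s\le1$, and $\langle\gamma,\gamma'\rangle\ge0$ for $s\ge0$. Moreover,
$$|\gamma(s)-\gamma(s')|\ge c\min\{|s-s'|,1\}.\tag{8}$$

If $\min\{s,s'\}<2$, then (8) follows from the first coordinate. Otherwise, $\omega(s)-\omega(s')$ involves at most eight vectors, whose Gram matrix is at least $\mathbf I/2$. It therefore suffices to prove (8) for the sequence $(\beta(s-j))_{j\in\mathbb Z}$ in $\ell^2$.

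Since $(\log b)''<0$, the ratio $\beta(s-j-1)/\beta(s-j)$ has positive derivative on $(j-1,j+2)$, the interval on which both entries are positive. The sequence is thus an injective function of $s$ with nonzero derivative. Compactness and invariance under integer shifts give (8) for $|s-s'|\le4$. For larger separations, the two supports are disjoint.

By (8), $|\gamma'|\ge c$. For a small absolute $r_0<1/28$, the parameters with $|p-\gamma(s)|<7r_0$ lie in an interval of length $Cr_0$, on which $s\mapsto|p-\gamma(s)|^2$ is strongly convex. Every $p$ at distance less than $7r_0$ from the curve thus has a unique nearest parameter $s=s(p)$.

Let $\mathcal T$ be the open set of such points with $-4<s<M$, and put $t=t(p)=|p-\gamma(s)|/r_0$. We apply the implicit function theorem to $\langle p-\gamma(s),\gamma'(s)\rangle=0$. For small $r_0$, it gives
$$\nabla s=\frac{\gamma'}{|\gamma'|^2-\langle p-\gamma,\gamma''\rangle},\qquad\tfrac12\le\langle\nabla s,\gamma'\rangle\le2.\tag{9}$$
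For $t>0$, the vector $r_0\nabla t$ is a unit vector orthogonal to $\gamma'$.

By (9), the derivatives of $s$ and $t^2$ of each positive order are bounded by absolute constants. Consider a tame function of $(s,t)$ that is supported in $[-3,M-\frac12]\times[0,6]$ and is independent of $t$ near $t=0$. Extended by zero outside $\mathcal T$, it is a tame function of $p$. We use this convention below.

### C.2 A Potential and a Vector Field

Fix the following cutoffs.

| Cutoff | Equal to 1 on | Equal to 0 on | Further property |
|---|---|---|---|
| $\chi(s)$ | $[-1,M-2]$ | $s\le-2$ and $s\ge M-1$ | nondecreasing on $[-2,-1]$ |
| $\bar\chi(s)$ | $[-2,M-2]$ | $s\le-3$ and $s\ge M-1$ | |
| $\psi(t)$ | $t\le2$ | $t\ge3$ | nonincreasing |
| $\zeta(t)$ | $t\le1/2$ | $t\ge4$ | $\zeta'<0$ on $(1/2,4)$ |
| $\phi_+(t)$ | $t\le1$ | $t\ge2$ | defined on all of $\mathbb R$ |
| $\phi_-(t)$ | $[2,4]$ | $t\le1$ and $t\ge5$ | |
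| $\phi_0(t)$ | $t\le4$ | $t\ge5$ | |

Define the potential and the *terminal zone* by
$$P(p)=\tfrac12|p|^2-\chi(s)\big(\tfrac12\psi(t)|p|^2+\zeta(t)\big),\qquad\Omega=\{p\in\mathcal T:M-2\le s\le M-1,\ t\le5\}.$$

**Lemma 5.** *Every $p\notin\Omega$ satisfies at least one of the following:*

- *case $(0)$: $|\nabla P|\ge c$;*
- *case $(+)$: $p\in\mathcal T$, $-2<s<M-2$, $t\le1$ and $\langle\nabla P,\gamma'\rangle\le0$;*
- *case $(-)$: $p\in\mathcal T$, $-2<s<M-2$, $2\le t\le4$ and $\langle\nabla P,\gamma'\rangle\ge0$.*

*Proof.* Suppose that $p\notin\mathcal T$, or $t\ge4$, or $s\le-2$, or $s\ge M-1$. Then $\nabla P=p$. Also $|p|\ge4r_0$, because points of smaller norm lie in $\mathcal T$ with $t<4$ and $|s|<1$. This is case $(0)$. Since $p\notin\Omega$, it remains to treat $-2<s<M-2$ and $t<4$.

If $s<1$, then $|p|^2=s^2+r_0^2t^2$ and $P=\frac12(1-\chi\psi)(s^2+r_0^2t^2)-\chi\zeta$. For $t\le1$,
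$$\partial_sP=(1-\chi)s-\chi'\big(\tfrac12|p|^2+\zeta\big)\le0,$$
which is case $(+)$. For $1\le t<4$,
$$\partial_tP\ge(1-\chi\psi)r_0^2t+\chi|\zeta'|.$$
The first term is at least $r_0^2/2$ if $\chi\le1/2$ or $t\ge3$. Otherwise the second is at least $c$. This is case $(0)$.

If $s\ge1$, then $P=\frac12(1-\psi)|p|^2-\zeta$ and $\langle\nabla P,\gamma'\rangle=(1-\psi)\langle\gamma,\gamma'\rangle$. This is zero for $t\le1$ and nonnegative for $t\ge2$, giving cases $(+)$ and $(-)$. For $1\le t\le2$, we have $|\nabla P|=|\zeta'|/r_0\ge c$. ∎

For a small absolute $\eta_0>0$, put
$$V(p)=\nabla P(p)-\eta_0\bar\chi(s)\big(\phi_+(t)-\phi_-(t)\big)\gamma'(s),\qquad W(p)=V(p)-p.$$
In case $(0)$, the first term of $V$ dominates. In case $(\sigma)$, with $\sigma\in\{+,-\}$, we have $\sigma\langle V,\gamma'\rangle\le-\eta_0|\gamma'|^2$. Hence
$$|V(p)|\ge c\qquad\text{for all }p\notin\Omega.\tag{10}$$
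The map $W$ is tame and vanishes for $|p|\ge6$.

### C.3 Producing the Tangential Force with a Scalar Objective

The tangential term of $V$ is not a gradient. To imitate it, put $S(w)=w/\sqrt{1+|w|^2}$ and define, for $p,w\in\mathbb R^{4k+1}$,
$$\Gamma(p,w;a,\lambda)=\langle p,w\rangle+a\langle W(p),S(w)\rangle+\lambda|S(w)|^2.$$

**Lemma 6.** *There is an absolute $c_3\in(0,1)$ such that the following holds. If $a\in[0,1]$ and $|\nabla_{(p,w)}\Gamma|\le\tau\le c_3$, then:*

1. *if $a=0$, then $|w|\le\tau$;*
2. *if $\lambda\ne0$, then $|w|\le\tau+C/|\lambda|$;*
3. *if $a=1$, $|\lambda|\le1$ and $p\notin\Omega$, then $|S(w)|^2\ge c_3$.*

*Proof.* Writing $\nabla W$ and $\nabla S$ for the Jacobians, we have
$$\nabla_p\Gamma=w+a\nabla W(p)^\top S(w),\qquad\nabla_w\Gamma=p+a\nabla S(w)W(p)+\frac{2\lambda w}{(1+|w|^2)^2}.$$
The first identity gives $|w|\le C$. It also gives $|w|\le\tau$ if $a=0$ or $|p|>6$. If $|p|\le6$, the second identity gives $|\lambda||w|\le C$. This proves the first two claims.

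In the setting of the third claim, $|\nabla_w\Gamma-V(p)|\le C|w|$, because $\nabla S(0)=\mathbf I$. For small $c_3$, (10) then bounds $|w|$, and hence $|S(w)|$, from below by an absolute constant. ∎

Let $\Pi$ be a $4$-periodic cutoff equal to $1$ on $[-1,1]$ and to $0$ on $[\frac32,\frac52]$. For $A\ge1$, let $\Delta$ be a smooth $4$-periodic function such that:

- $\Delta$ is nondecreasing on $[-\frac32,\frac32]$;
- $\Delta(s)=s$ on $[-\frac12,\frac12]$;
- $\Delta=-A$ on $[-\frac32,-1]$ and $\Delta=A$ on $[1,\frac32]$.

Thus $\Delta'\ge0$ wherever $\Pi>0$, and $|\Delta|=A$ wherever $\Pi'\ne0$.

Introduce a point $p_0$, with tube coordinates $(s,t)$, and a pair $(p_j,w_j)$ for each of the eight indices $j=(i,\sigma)\in\{0,1,2,3\}\times\{+,-\}$. We call $p_0$ and the eight points $p_j$ the *probes*. Set
$$a_j(p_0)=\bar\chi(s)\phi_\sigma(t)\Pi(s-i),\qquad\lambda_j(p_0)=-\sigma\bar\chi(s)\phi_0(t)\Delta(s-i),$$
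$$\Phi=\Lambda P(p_0)+\sum_j\Gamma\big(p_j,w_j;a_j(p_0),\lambda_j(p_0)\big).$$

**Lemma 7.** *There are absolute constants $A,\Lambda\ge1$ and $\tau>0$ such that $|\nabla\Phi|>\tau$ whenever no probe lies in $\Omega$.*

*Proof.* Suppose that no probe lies in $\Omega$ and that $|\nabla\Phi|\le\tau\le c_3$. Lemma 6 then applies to every pair $(p_j,w_j)$. We have
$$\nabla_{p_0}\Phi=\Lambda\nabla P+\sum_jR_j,\qquad R_j=\langle W(p_j),S(w_j)\rangle\nabla a_j+|S(w_j)|^2\nabla\lambda_j.$$
Here $|R_j|\le C_A\min\{1,|w_j|\}$, where $C_A$ denotes constants depending only on $A$.

Suppose first that $p_0$ is in case $(\sigma)$ of Lemma 5. Then $\bar\chi=\phi_0=\phi_\sigma=1$ and $\phi_{-\sigma}=0$ at $p_0$. Every index with $a_j=0$ has $|R_j|\le C_A\tau$, by Lemma 6(1). Every other index has the form $j=(i,\sigma)$ with $\Pi(s-i)>0$. Derivatives in $t$ contribute nothing along $\gamma'$, so for such an index
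$$\sigma\langle R_j,\gamma'\rangle=\langle\nabla s,\gamma'\rangle\Big(\sigma\langle W(p_j),S(w_j)\rangle\Pi'(s-i)-|S(w_j)|^2\Delta'(s-i)\Big).$$

The first term in the brackets vanishes unless $|\lambda_j|=A$. By Lemma 6(2), its modulus is at most $C(\tau+1/A)$, with $C$ independent of $A$. The second term, $-|S(w_j)|^2\Delta'(s-i)$, is nonpositive. For at least one $i$, we have $s-i\in[-\frac12,\frac12]$ modulo $4$. For this index, $a_j=1$, $|\lambda_j|\le1/2$ and $\Delta'=1$, so the second term is at most $-c_3$ by Lemma 6(3).

Using (9) and $\sigma\langle\nabla P,\gamma'\rangle\le0$, we obtain
$$-C\tau\le\sigma\langle\nabla_{p_0}\Phi,\gamma'\rangle\le-\frac{c_3}2+\frac CA+C_A\tau.$$
Choosing $A$ large and then $\tau$ small makes this impossible, for every $\Lambda\ge1$.

In case $(0)$, we have $|\nabla_{p_0}\Phi|\ge c\Lambda-8C_A$. This exceeds $\tau$ once $\Lambda$ is large. ∎

### C.4 Leaving a Single Stationary Point

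Use the coordinates
$$X=\Big(\sqrt\Lambda\,p_0,\ \big((p_j+w_j)/\sqrt2\big)_j\Big),\qquad y=\big((p_j-w_j)/\sqrt2\big)_j.$$
Then $\Phi=\frac12(|X|^2-|y|^2)+\Psi(X,y)$, where $\Psi$ is tame.

Take a cutoff in $(s,t)$ that equals $1$ on $\Omega$ and is supported in $[M-3,M-\frac12]\times[0,6]$. Let $T(X,y)$ be the sum of its values at the nine probes. The function $T$ is tame and nonnegative. With $\tau_1=\tau/\sqrt\Lambda$, Lemma 7 gives
$$T<1\quad\Longrightarrow\quad|\nabla_{(X,y)}\Phi|\ge\tau_1.\tag{11}$$

Give the minimising player a further variable $q\in\mathbb R^k$, and write $x=(X,q)$. The players now have $37k+9$ and $32k+8$ variables. For a unit vector $e_*\in\mathbb R^k$, define
$$\kappa=\langle e_*,q\rangle\,\phi_+(|q|/R),\qquad H=\phi_+(\kappa)\big(\Psi-8\eta\,T\arctan\kappa\big)-B\,U(\kappa).$$
Here $U$ is smooth and convex, with $U=0$ for $\kappa\le\eta$ and $U'=1$ for $\kappa\ge2\eta$. The absolute constants are chosen in the following order.

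- Choose $\eta\in(0,\frac12]$ with $4\pi\eta\sup|\nabla T|\le\tau_1/2$.
- Choose $B\ge4$ such that $B-3$ bounds the modulus of the $\kappa$-derivative of the first term of $H$.
- Choose $R\ge B+2$ with $R\ge1+\sup|\nabla_qH|$. This is possible because $|\nabla\kappa|$ and $|\partial_\kappa H|$ are bounded independently of $R$.

The function $H$ is tame. Let $g=\frac12(|x|^2-|y|^2)+H$, and let $z^\circ$ be the point with $X=0$, $q=Be_*$ and $y=0$. We check property 2 of Lemma 3 for $g$.

If $|q|\ge R$, then $|\nabla_qg|\ge1$. Otherwise $\kappa=\langle e_*,q\rangle$, and the derivative of $g$ along $e_*$ is $\kappa+\partial_\kappa H$. There are four cases.

1. If $\kappa\ge2$, then $J\nabla g(z)=z-z^\circ$. This case covers $\mathbb B_1(z^\circ)$.
2. If $2\eta\le\kappa\le2$, the derivative along $e_*$ is at most $2+(B-3)-B=-1$.
3. If $\kappa\le2\eta$ and $T<1$, then $|\nabla_{(X,y)}g|\ge\tau_1/2$, by (11) and the choice of $\eta$.
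4. If $\kappa\le2\eta$ and $T\ge1$, the derivative along $e_*$ is at most $\kappa-8\eta/(1+\kappa^2)\le-2\eta$.

It remains to make the function globally Lipschitz. Put $R_1=2+B+2\sup|\nabla H|$. Let $\Upsilon(v)=|v|^2/2$ for $|v|\le R_1$, and $\Upsilon(v)=R_1|v|-R_1^2/2$ otherwise. The members of our family are
$$f(x,y)=\Upsilon(x)-\Upsilon(y)+H(x,y),$$
indexed by the admissible vectors $(e_j)$ and by $e_*$.

Both $f$ and $\nabla f$ are Lipschitz with absolute constants. If $\max\{|x|,|y|\}\le R_1$, then $\nabla f=\nabla g$, and this region contains $\mathbb B_1(z^\circ)$. Otherwise,
$$\langle F(z),z\rangle\ge\big(R_1/\sqrt2-\sup|\nabla H|\big)|z|\ge|z|,$$
and in particular $|F(z)|\ge1$. This proves properties 1–3 of Lemma 3.

### C.5 The Query Bound

Consider an algorithm making $N$ queries, and count its output as query $N+1$. Take $M=4N+20$. Draw the vectors $e_j$ and $e_*$ independently and uniformly from their unit spheres. We regard $e_j$ as the vector $(0,e_j)\in\mathbb R^{4k+1}$.

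Call query $i$ *blind* if both of the following hold:

- $\kappa<\eta$;
- every probe $p$ with $|p|\le6$ satisfies $\langle p,e_j\rangle<1/4$ for all $j>4i$.

Assume that the vectors are admissible. If $|p-\gamma(s)|<7r_0$ for some $s\ge4i+2$, then $|p|\le6$. Moreover, some $j>4i$ has $\langle\gamma(s),e_j\rangle=\beta(s-j)\ge1/2$, so $\langle p,e_j\rangle\ge1/4$. The probes of a blind query are therefore at distance at least $7r_0$ from $\gamma([4i+2,M])$.

Near such a query, $T=0$ and $H=\Psi$. All functions supported in the tube can be computed there from the arc $\gamma([-4,4i+2])$, which involves only $e_0,\dots,e_{4i+3}$. Hence the answer to a blind query $i$ is given by a fixed rule that uses only the query and these vectors. Where this rule is undefined, let it return zero.

Run the algorithm against these rules in place of $f$. In this simulated run, query $i$ depends only on the random seed and on $e_0,\dots,e_{4i-1}$. It is independent of $e_*$ and of every $e_j$ with $j>4i$.

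For a uniform unit vector $e\in\mathbb R^k$, a fixed $v\ne0$ and $a>0$, the spherical cap bound is
$$\Pr(\langle v,e\rangle\ge a)\le\exp\big(-ka^2/(2|v|^2)\big).$$
The event $\kappa\ge\eta$ requires both $|q|\le2R$ and $\langle e_*,q\rangle\ge\eta$. By a union bound, the probability that the vectors are inadmissible, or that some simulated query is not blind, is at most $CM^2e^{-ck}$. After decreasing $c_0$, this is at most $1/4$ for all $N\le e^{c_0k}$ and all large $k$.

Outside this event, induction on $i$ shows that the simulated and real runs coincide. The output then has $\kappa<\eta$, whereas $\kappa\ge3$ on $\mathbb B_1(z^\circ)$. Conditionally on admissibility, the output therefore lies in $\mathbb B_1(z^\circ)$ with probability at most $(1/4)/(3/4)=1/3$. By averaging, the same bound holds for some fixed member of the family. This completes the proof of Lemma 3. ∎
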